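\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{[\![\,#1\,]\!]}
\newcommand{\method}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\begin{document}

\title{Optimal pointwise iteration-complexity of a randomized regularized ADMM with an arbitrary number of blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
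\maketitle

\begin{abstract}
This paper presents a randomized regularized alternating direction method of multipliers (ADMM) for linearly constrained convex programs with $m+1$ blocks. The method finds a point with KKT residual at most $\rho$, certified by exact subgradients, after solving $\cO(m+\Lambda\sqrt{d_0}/\rho)$ block subproblems in expectation. Here $d_0$ measures the squared distance to the solution set and $\Lambda$ is an explicit sum of block weights. In particular, the two-block pointwise bound of Gon\c calves, Melo and Monteiro holds without its logarithm for any number of blocks, with a number of sweeps independent of $m$. It is also shown that the new bound is optimal up to an absolute constant among all randomized methods, for all values of the parameters. For equal weights, its second term must be multiplied by $\sqrt m$ for every deterministic method, including the Halpern-accelerated ADMM. The analysis is based on a regularized framework for block monotone inclusions in which each block is frozen once its regularization is large enough.
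\end{abstract}

\section{Introduction}

This paper determines the work needed to find an approximate Karush--Kuhn--Tucker (KKT) point of the convex problem
\begin{equation}\label{prob}
\inf\Big\{\sum_{i=0}^m f_i(y_i):\ \sum_{i=0}^m C_iy_i=c\Big\},
\end{equation}
where $m\ge1$, the functions $f_i:\Y_i\to(-\infty,\infty]$ are proper, closed and convex, the operators $C_i:\Y_i\to\X$ are linear, $c\in\X$, and all spaces are Euclidean. The ADMM and its variants (see for example \cite{Boyd}) access the objective through \emph{block subproblems}
\begin{equation}\label{sub}
\min_{y}\Big\{f_i(y)-\inner{x}{C_iy}+\frac t2\|C_iy\|^2+\frac{t'}2\inner{y-\hat y}{G_i(y-\hat y)}\Big\},
\end{equation}
where $t,t'>0$ and $G_i$ is a fixed positive semidefinite operator, possibly zero. We measure work by the number of such subproblems, and call $m+1$ of them a \emph{sweep}.

Consider first the two-block case $m=1$. For a tolerance $\rho$, the ADMM has ergodic iteration-complexity $\cO(\rho^{-1})$ in terms of $\varepsilon$-subgradients \cite{MS}, and pointwise iteration-complexity $\cO(\rho^{-2})$ in terms of exact subgradients \cite{HY}. Gon\c calves, Melo and Monteiro \cite[Theorem~4.1]{GMM} proved the pointwise bound
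\begin{equation}\label{old}
\cO\big((1+\kappa)(1+\log^+\kappa)\big),\qquad \kappa:=\sqrt{d_0}/\rho,
\end{equation}
for a dynamic regularized ADMM (DR-ADMM) with stepsize $\theta\in(0,(1+\sqrt5)/2)$. Here $d_0$ is half the squared distance, in a weighted seminorm, from the initial point to the KKT set. Paper \cite{Gon} enlarges the stepsize range by means of a proximal term. The logarithm in \eqref{old} was later removed by Halpern-type acceleration \cite{Kim,Lieder,SYZZ}. Moreover, \cite{CSYZZ} shows that an accelerated linearized ADMM is exactly minimax optimal among the deterministic linear-span methods whose oracle is a full iteration of that ADMM.

For $m\ge2$, the cyclic ADMM may diverge \cite{CHYY}. The results above can still be applied to a two-block reformulation of \eqref{prob}, and each iteration then costs a sweep. Methods that update one random block at a time have $\cO(1/k)$ rates for objective values or duality gaps \cite{CERS,DL,GXZ}. Sampling is known to save a factor $\sqrt m$ for function values and for strongly convex problems \cite{Defazio,WS}, but passing from a linear rate to the KKT residual through one regularization, as in \cite{GMM}, loses a logarithm. Residual bounds for randomized coordinate and variance-reduced methods appear in \cite{CAD,NNT,TL}. The closest such result is that of Zhou \cite{Zhou}, who obtains the optimal, logarithm-free complexity for inclusions governed by a finite sum of Lipschitz operators and one maximal monotone operator. That bound counts evaluations of the Lipschitz terms. In \eqref{prob} the work lies in the set-valued part, whose resolvent costs a whole sweep.

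We use the termination criterion and the quantity $d_0$ of \cite{GMM}, with one weight $\theta_i>0$ for each block $i\ge1$ (see \eqref{incl}--\eqref{d0}). Theorem~\ref{th:main} shows that a randomized regularized ADMM meets this criterion after an expected number
\begin{equation}\label{new}
\cO(m+\Lambda\kappa),\qquad \Lambda:=\sum_{i=1}^m\sqrt{\theta_i},
\end{equation}
of block subproblems, without knowledge of $d_0$. If all $\theta_i$ equal a fixed $\theta$, this amounts to $\cO(1+\kappa)$ sweeps for every $m$. Theorem~\ref{th:lower} shows that no randomized method improves on the order \eqref{new}, and that randomization is necessary to attain it. The usual two-block reformulation corresponds to $\theta_i=1/m$, and in that case the numbers of subproblems compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
DR-ADMM \cite{GMM} & $\cO((m+m\kappa)(1+\log^+\kappa))$\\
Halpern-accelerated ADMM \cite{SYZZ} & $\cO(m+m\kappa)$\\
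any deterministic method (Theorem~\ref{th:lower}) & $\Omega(m+m\kappa)$\\
randomized regularized ADMM (Theorem~\ref{th:main}) & $\cO(m+\sqrt m\,\kappa)$\\
any randomized method (Theorem~\ref{th:lower}) & $\Omega(m+\sqrt m\,\kappa)$\\
\hline
\end{tabular}
\end{center}
The gain over Halpern acceleration lies in the dependence on the blocks. For $m=1$ the two orders agree, and our absolute constants, which are not optimized, are much larger.

The method doubles a regularization parameter from stage to stage and centers each added term at the current point. This device is due to Allen-Zhu \cite{AZ} and was developed further in \cite{CL,LOZ}. Used directly, it spends at least one sweep on each stage, and so leaves an additive logarithmic term. Zhou \cite{Zhou} removes the analogous term for finite sums by switching the inner method when the regularization becomes large. Here a switch is made separately for each block. Once the parameter passes the threshold of a block, the regularization of that block stops changing. The block is then represented as a function of the multiplier and evaluated only when sampled. The constraint residual is consequently known only approximately, and its error is treated as a perturbation of $c$.

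Subsection~\ref{sec:not} fixes the notation. Section~\ref{sec:inner} analyzes one stage of the method for a block monotone inclusion problem (MIP). Section~\ref{sec:reg} combines the stages into a regularized framework. Section~\ref{sec:admm} states the resulting ADMM and proves \eqref{new}. Section~\ref{sec:lower} establishes the lower bounds, with one technical lemma deferred to the appendix.

\subsection{Basic concepts and notation}\label{sec:not}

We write $\log^+t=\max\{\log t,0\}$. Product spaces carry the sum of the inner products of their factors. For a self-adjoint positive semidefinite operator $M$, let $\|z\|_M:=\inner{Mz}{z}^{1/2}$. For a real random variable $\xi$, let $\rms{\xi}:=(\E\xi^2)^{1/2}$; this quantity obeys the triangle inequality. Every random draw in the methods below is independent of the earlier ones.

A set-valued operator $A$ is monotone if $\inner{v-v'}{u-u'}\ge0$ whenever $v\in A(u)$ and $v'\in A(u')$, and maximal monotone if it also has no proper monotone extension. In the latter case, Minty's theorem shows that $(A+M)^{-1}$ is single-valued and everywhere defined for each positive definite $M$. A \emph{resolvent evaluation} of $A$ is the computation of $(A+tI)^{-1}v$ for one $t>0$ and one $v$.

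\section{A randomized block framework for a special class of MIPs}\label{sec:inner}

This section describes a randomized method for a strongly monotone block MIP. It reduces the distance to the solution by a constant factor, and it need not visit every block to do so.

Let $\U_0,\dots,\U_m,\X$ be Euclidean spaces and let $b\in\X$. We assume that, for $i=0,\dots,m$:
\begin{itemize}
\item[\bf A0)] $A_i:\U_i\rightrightarrows\U_i$ is maximal monotone;
\item[\bf A1)] $K_i:\U_i\to\X$ is linear, and $\|K_i\|\le L_i$ for a known $L_i>0$.
\end{itemize}
Set $L:=\sum_{i=0}^mL_i$ and $Ku:=\sum_{i=0}^mK_iu_i$. For $z=(u,x)$, define
\begin{equation}\label{T}
T(z):=\big(A_0(u_0)-K_0^*x,\ \dots,\ A_m(u_m)-K_m^*x,\ Ku-b\big).
\end{equation}
The operator $T$ is maximal monotone, being the sum of a maximal monotone operator and a monotone affine map.

Given $\nu>0$, call block $i$ \emph{active} if $17L_i>\nu$ and \emph{frozen} otherwise. Define
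\begin{equation}\label{M}
(\mu_i,\tau_i):=\begin{cases}(\nu,L_i),& i\text{ active},\\ (17L_i,0),& i\text{ frozen},\end{cases}
\qquad M_\nu(u,x):=(\mu_0u_0,\dots,\mu_mu_m,\nu x).
\end{equation}
Since $\mu_i=\min\{\nu,17L_i\}$, we have
\begin{equation}\label{Morder}
0\prec M_\nu\preceq\nu I,\qquad M_\nu\preceq M_{2\nu}\preceq2M_\nu .
\end{equation}
The method receives a center $\hat z=(\hat u,\hat x)$, a starting point $z=(u,x)$ and an estimate $p$ of $Ku-b$. It approximates the unique solution $\bar z=(\bar u,\bar x)$ of
\begin{equation}\label{regmip}
0\in T(\bar z)+(0,e)+M_\nu(\bar z-\hat z),\qquad e:=p-(Ku-b).
\end{equation}
To \emph{sample a block} means to draw $i\in\{0,\dots,m\}$ with probability $L_i/L$.

\method{
{\bf Framework 1} (A randomized block method for \eqref{regmip}). Input: $(\nu,\hat z,z,p)$.
\begin{itemize}
\item[(0)] Set $n=\lceil14L/\nu\rceil$, $(u^0,x^0,p^0)=(u,x,p)$ and $k=1$, and draw $\ell$ uniformly from $\{1,\dots,n\}$.
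\item[(1)] Compute $\tilde x^k=(Lx^{k-1}-p^{k-1}+\nu\hat x)/(L+\nu)$. Define $\tilde z^k=(\tilde u^k,\tilde x^k)$ by
\begin{equation}\label{ut}
\tilde u_i^k=\big(A_i+(\mu_i+\tau_i)I\big)^{-1}\big(K_i^*\tilde x^k+\mu_i\hat u_i+\tau_iu_i^{k-1}\big),\qquad i=0,\dots,m,
\end{equation}
where a block is evaluated only when it is used. If $k=\ell$, go to step 3.
\item[(2)] Sample a block $i$, and set $\Delta=K_i(\tilde u_i^k-u_i^{k-1})$ and $x^k=\tilde x^k-\Delta/L_i$. If $i$ is active, obtain $u^k$ from $u^{k-1}$ by replacing block $i$ with $\tilde u^k_i$, and set $p^k=p^{k-1}+\Delta$. Otherwise set $(u^k,p^k)=(u^{k-1},p^{k-1})$. Increase $k$ by one and return to step 1.
\item[(3)] Let $z^+=(u^+,x^+):=\tilde z^\ell$. Sample blocks $i_1,\dots,i_n$ and output $z^+$ together with
\[
p^+=p+\sum_{i\text{ active}}K_i(u_i^+-u_i)+\frac1n\sum_{t:\ i_t\text{ frozen}}\frac{L}{L_{i_t}}K_{i_t}(u_{i_t}^+-u_{i_t}).
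\]
\end{itemize}}

Two comments on Framework~1 are in order. First, step 2 is a randomized primal--dual step of the kind used in \cite{DL,Defazio,GXZ} when the block is active, and a variance-reduced step as in \cite{JZ} when it is frozen. Step 3 is a recursive estimator as in \cite{SARAH}. Second, since $\tau_i=0$ for a frozen block, its output is determined by $x^+$ and the center:
\begin{equation}\label{implicit}
u_i^+=(A_i+17L_iI)^{-1}(K_i^*x^++17L_i\hat u_i)\qquad(i\text{ frozen}).
\end{equation}
Frozen blocks of $z^+$ are returned in this implicit form.

For the analysis, we let steps 1 and 2 run for $k=1,\dots,n$ regardless of $\ell$, so that $\ell$ is independent of the iterates. Write $M=M_\nu$ and
\[
V_k:=\|x^k-\bar x\|^2+\sum_{i\text{ active}}\|u_i^k-\bar u_i\|^2,\qquad
W:=\sum_{i\text{ frozen}}\mu_i\|u_i-\bar u_i\|^2 .
\]
Note that $\nu V_0+W=\|z-\bar z\|_M^2$.

\begin{lemma}\label{lem:step}
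Let $\E_k$ denote expectation over the block sampled at iteration $k$. Then
\[
\E_kV_k\le V_{k-1}-\frac2{17L}\Big(16\|\tilde z^k-\bar z\|_M^2-W\Big).
\]
\end{lemma}

\begin{proof}
Put $\alpha=\tilde x^k-\bar x$, $\xi=x^{k-1}-\bar x$, $w=u^{k-1}-\bar u$ and $\tilde w=\tilde u^k-\bar u$. Step 2 preserves the identity $p^k=Ku^k-b+e$, and the last component of \eqref{regmip} reads $K\bar u-b+e+\nu(\bar x-\hat x)=0$. The definition of $\tilde x^k$ therefore gives $Kw=L(\xi-\alpha)-\nu\alpha$. Hence
\begin{equation}\label{s1}
\|\alpha\|^2+\frac2L\inner{\alpha}{Kw}=2\inner\alpha\xi-\|\alpha\|^2-\frac{2\nu}L\|\alpha\|^2\le\|\xi\|^2-\frac{2\nu}L\|\alpha\|^2 .
\end{equation}
By \eqref{ut}, \eqref{regmip} and the monotonicity of $A_i$,
\[
\inner{\alpha}{K_i\tilde w_i}\ge\mu_i\|\tilde w_i\|^2+\tau_i\inner{\tilde w_i-w_i}{\tilde w_i}.
\]
If block $i$ is sampled, then $x^k-\bar x=\alpha-K_i(\tilde w_i-w_i)/L_i$. Expanding the square and using {\bf A1} and the last inequality, we get
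\[
\|x^k-\bar x\|^2\le\|\alpha\|^2+\frac2{L_i}\inner\alpha{K_iw_i}-\frac{2\mu_i}{L_i}\|\tilde w_i\|^2+\chi_i,
\qquad \chi_i:=\|\tilde w_i-w_i\|^2-\frac{2\tau_i}{L_i}\inner{\tilde w_i-w_i}{\tilde w_i}.
\]
For an active block, $\chi_i=\|w_i\|^2-\|\tilde w_i\|^2$, which cancels the change of the sum in $V_k$. For a frozen block, that sum does not change and $\chi_i\le2\|\tilde w_i\|^2+2\|w_i\|^2$. Averaging with the weights $L_i/L$ and using \eqref{s1}, we obtain
\[
\E_kV_k\le V_{k-1}-\frac2L\|\tilde z^k-\bar z\|_M^2+\frac2L\sum_{i\text{ frozen}}L_i\big(\|\tilde w_i\|^2+\|w_i\|^2\big).
\]
Frozen blocks satisfy $L_i=\mu_i/17$ and $u_i^{k-1}=u_i$, so the last sum is at most $(\|\tilde z^k-\bar z\|_M^2+W)/17$.
\end{proof}

The next result bounds both the distance to $\bar z$ and the change in the error of the estimate.

\begin{proposition}\label{prop:stage}
Let $e^+:=p^+-(Ku^+-b)$. Then
\[
\rms{\|z^+-\bar z\|_M}\le\frac14\|z-\bar z\|_M,\qquad
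\rms{\|e^+-e\|}\le\frac{\sqrt\nu}{12}\|z-\bar z\|_M .
\]
\end{proposition}

\begin{proof}
Take expectations in Lemma~\ref{lem:step} and average over $k=1,\dots,n$. Since $V_n\ge0$ and $n\ge14L/\nu$,
\[
16\,\E\|z^+-\bar z\|_M^2\le\frac{17L}{2n}V_0+W\le\nu V_0+W=\|z-\bar z\|_M^2 .
\]
This is the first bound. Given $z^+$, the last term of $p^+$ is an average of $n$ independent and identically distributed vectors, a vector being zero when its block is active. Their mean is $\sum_{i\text{ frozen}}K_i(u_i^+-u_i)$, and $e^+-e$ is the deviation of the average from this mean. Thus
\[
\E\big[\|e^+-e\|^2\mid z^+\big]\le\frac1n\sum_{i\text{ frozen}}\frac L{L_i}\|K_i(u_i^+-u_i)\|^2
\le\frac L{17n}\|z^+-z\|_M^2\le\frac\nu{15^2}\|z^+-z\|_M^2 .
\]
The first bound gives $\rms{\|z^+-z\|_M}\le\frac54\|z-\bar z\|_M$, and the second bound follows.
\end{proof}

\section{A regularized block framework for solving MIPs}\label{sec:reg}

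This section establishes the pointwise complexity of a regularized framework for the MIP $0\in T(z)$, with $T$ as in \eqref{T}. Besides {\bf A0} and {\bf A1}, we assume:
\begin{itemize}
\item[\bf A2)] $T^{-1}(0)$ is nonempty.
\end{itemize}
Fix an initial point $z_0$ and let $R:=\dist(z_0,T^{-1}(0))$. We first treat a static framework with a prescribed budget $N$, and then a dynamic one which finds a suitable budget.

\method{
{\bf Framework 2} (A static regularized block framework). Input: $z_0$ and an integer $N\ge1$.
\begin{itemize}
\item[(0)] Let $\nu_j=2^jL/N$ and $M_j=M_{\nu_j}$, and let $J$ be the first index with $\nu_J\ge17L$. Set $\hat z_0=z_0$, and let $p_0$ be the exact value of $Ku-b$ at $z_0$.
\item[(1)] For $j=0,\dots,J$, call Framework~1 with input $(\nu_j,\hat z_j,z_j,p_j)$ to obtain $(z_{j+1},p_{j+1})$. If $j<J$, define $\hat z_{j+1}$ by
\begin{equation}\label{center}
M_{j+1}\hat z_{j+1}=M_j\hat z_j+(M_{j+1}-M_j)z_{j+1}.
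\end{equation}
\item[(2)] Evaluate all blocks of $z_{J+1}=(u,x)$ by \eqref{implicit}. With $\hat z_J=(\hat u,\hat x)$, output $z=z_{J+1}$ and
\[
r=\big(17L_0(\hat u_0-u_0),\ \dots,\ 17L_m(\hat u_m-u_m),\ Ku-b\big).
\]
\end{itemize}}

We refer to the call with index $j$ as stage $j$. Every block is frozen at stage $J$, so \eqref{implicit} applies in step 2 and shows that $r\in T(z)$. This inclusion is exact, since $r$ uses $Ku-b$ and not its estimate.

\begin{lemma}\label{lem:cost}
Framework~2 needs at most $m+1+170N$ resolvent evaluations of the operators $A_i$.
\end{lemma}

\begin{proof}
A block that is frozen at stage $j$ stays frozen, and $M_{j+1}-M_j$ vanishes on it. Its center therefore never changes again, and \eqref{center} involves only $x$ and the blocks active at stage $j$. It follows that each block of $z_j$ is either stored or available from \eqref{implicit} by one evaluation. It is stored if $j=0$ or if it was active at stage $j-1$.

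At stage $j$, each sample in steps 2 and 3 of Framework~1 thus costs at most two evaluations. Step 3 needs one more for each active block, and there are at most $17L/\nu_j$ of these. The cost of the stage is at most
\[
4\lceil14L/\nu_j\rceil+17L/\nu_j\le73N2^{-j}+4 .
\]
Since $2^J<34N\le2^{6N}$, there are $J+1\le6N$ stages. Together they cost at most $146N+24N$ evaluations, and the last step of Framework~2 costs $m+1$.
\end{proof}

Let $\bar z_j$ and $e_j$ be the quantities in \eqref{regmip} for stage $j$, so that $e_0=0$. Define
\[
v_j:=M_j(\hat z_j-\bar z_j)-(0,e_j)\in T(\bar z_j),\qquad
\delta_j:=\sqrt{\nu_j}\,\rms{\|z_j-\bar z_j\|_{M_j}} .
\]
Applying Proposition~\ref{prop:stage} conditionally on the earlier stages gives
\begin{equation}\label{stage}
\sqrt{\nu_j}\,\rms{\|z_{j+1}-\bar z_j\|_{M_j}}\le\frac{\delta_j}4\quad(j\le J),\qquad
\rms{\|e_{j+1}-e_j\|}\le\frac{\delta_j}{12}\quad(j<J).
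\end{equation}
The following lemma shows that the residuals $v_j$ stay small although the regularization grows.

\begin{lemma}\label{lem:drift}
The following statements hold:
\begin{itemize}
\item[(a)] $\|v_0\|\le\delta_0\le LR/N$;
\item[(b)] $\rms{\|v_{j+1}-v_j\|}\le\delta_j/3$ and $\delta_{j+1}\le5\delta_j/6$ for every $j<J$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $v_0=M_0(z_0-\bar z_0)$, so $\|v_0\|\le\delta_0$ by \eqref{Morder}. For $z^*\in T^{-1}(0)$, monotonicity gives $\inner{M_0(z_0-\bar z_0)}{\bar z_0-z^*}\ge0$. Therefore $\|z_0-\bar z_0\|_{M_0}\le\|z_0-z^*\|_{M_0}\le\sqrt{\nu_0}\|z_0-z^*\|$, and $\delta_0\le\nu_0R$.

(b) Write $M=M_j$, $M'=M_{j+1}$, $h=z_{j+1}-\bar z_j$ and $d=\bar z_{j+1}-\bar z_j$. By \eqref{center},
\[
(v_{j+1}-v_j)+M'd=w:=(M'-M)h-(0,e_{j+1}-e_j).
\]
Since $\inner{v_{j+1}-v_j}{d}\ge0$, it follows that
\begin{equation}\label{pyth}
\|v_{j+1}-v_j\|_{(M')^{-1}}^2+\|d\|_{M'}^2\le\|w\|_{(M')^{-1}}^2 .
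\end{equation}
On each component, $M'=tM$ for some $t\in[1,2]$, and then $(t-1)^2/t\le1/2$. Hence $\|(M'-M)h\|_{(M')^{-1}}^2\le\|h\|_M^2/2$. Moreover, $M'$ acts on $\X$ as multiplication by $\nu_{j+1}=2\nu_j$. These facts and \eqref{stage} yield
\[
\sqrt{\nu_{j+1}}\,\rms{\|w\|_{(M')^{-1}}}\le\sqrt{\nu_j}\,\rms{\|h\|_M}+\rms{\|e_{j+1}-e_j\|}\le\frac{\delta_j}3 .
\]
The first claim follows from this bound, \eqref{pyth} and $M'\preceq\nu_{j+1}I$. For the second, use $z_{j+1}-\bar z_{j+1}=h-d$ and $\nu_{j+1}M'\preceq4\nu_jM$ to get
\[
\delta_{j+1}\le2\sqrt{\nu_j}\,\rms{\|h\|_M}+\sqrt{\nu_{j+1}}\,\rms{\|d\|_{M'}}\le\frac{\delta_j}2+\frac{\delta_j}3 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:static}
With at most $m+1+170N$ resolvent evaluations, Framework~2 outputs a pair $(z,r)$ such that $r\in T(z)$ and $\rms{\|r\|}\le3LR/N$.
\end{theorem}

\begin{proof}
Only the last bound remains to be proved. Let $w$ be the $u$-part of $z_{J+1}-\bar z_J$. Since $v_J\in T(\bar z_J)$, the last component of $v_J$ is the value of $Ku-b$ at $\bar z_J$. Thus
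\[
r-v_J=(-17L_0w_0,\dots,-17L_mw_m,\ Kw).
\]
The Cauchy--Schwarz inequality gives $\|Kw\|^2\le L\sum_iL_i\|w_i\|^2$. As $17L\le\nu_J$, we conclude that $\|r-v_J\|^2\le2\nu_J\|z_{J+1}-\bar z_J\|_{M_J}^2$. By \eqref{stage}, this implies $\rms{\|r-v_J\|}\le\delta_J$. Lemma~\ref{lem:drift} now yields
\[
\rms{\|r\|}\le\delta_0\Big[1+\frac13\sum_{j=0}^{J-1}(5/6)^j+(5/6)^J\Big]\le3\delta_0\le\frac{3LR}N .\qedhere
\]
\end{proof}

The budget needed for a given tolerance depends on $R$, which is usually unknown. Since $r$ is computed explicitly, the budget can be found by doubling.

\method{
{\bf Framework 3} (A dynamic regularized block framework). Input: $z_0$ and $\rho>0$.
\begin{itemize}
\item[(0)] Set $N=m+1$.
\item[(1)] Call Framework~2 with input $(z_0,N)$ to obtain $(z,r)$.
\item[(2)] If $\|r\|\le\rho$, output $(z,r)$ and stop. Otherwise double $N$ and return to step 1.
\end{itemize}}

\begin{theorem}\label{th:dynamic}
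With probability one, Framework~3 stops with $r\in T(z)$ and $\|r\|\le\rho$. Its expected number of resolvent evaluations is at most $171(m+1+24LR/\rho)$.
\end{theorem}

\begin{proof}
Let $N_k=2^k(m+1)$ and $B=6LR/\rho$. The call with budget $N_k$ costs at most $171N_k$. For $k\ge1$, it takes place only if the preceding call fails the test in step 2. By Theorem~\ref{th:static} and Markov's inequality, this has probability at most $\min\{1,B^2/N_k^2\}$. The expected cost is therefore at most
\[
171\Big(N_0+\sum_{k\ge1}\min\{N_k,B^2/N_k\}\Big)\le171(N_0+2B+2B),
\]
where the terms with $N_k\le B$ and those with $N_k>B$ are summed as two geometric series. Finiteness of the expected cost implies termination with probability one.
\end{proof}

\section{A regularized multi-block ADMM}\label{sec:admm}

This section specializes Framework~3 to problem \eqref{prob}. The first subsection states the method and the main result, and the second contains the proof.

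\subsection{The method and its pointwise iteration-complexity}

We make the following assumptions on \eqref{prob}:
\begin{itemize}
\item[\bf B1)] there is a KKT point, that is, a feasible $y^*$ and an $x^*\in\X$ with $C_i^*x^*\in\partial f_i(y_i^*)$ for all $i$;
\item[\bf B2)] for each $i$, the range of $C_i^*$ meets $\ri(\dom f_i^*)$.
\end{itemize}
For $m=1$, both follow from the assumptions of \cite{GMM}. The role of {\bf B2} is to make the subproblems solvable.

Fix an initial point $(y^0,x^0)$, self-adjoint positive semidefinite operators $G_0,\dots,G_m$, and positive scalars $\gamma,\beta_1,\dots,\beta_m$. Put $\theta_i:=\gamma/\beta_i$ and let $\Lambda$ be as in \eqref{new}. A tuple $(y,\tilde x,\tilde a,\tilde q,\tilde p)$ is a \emph{$\rho$-approximate solution} if $\tilde q_0=0$ and
\begin{gather}
G_i\tilde a_i+C_i^*\tilde q_i\in\partial f_i(y_i)-C_i^*\tilde x\quad(i=0,\dots,m),\qquad \tilde p=\sum_{i=0}^mC_iy_i-c,\label{incl}\\
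\sum_{i=0}^m\|\tilde a_i\|_{G_i}^2+\sum_{i=1}^m\frac1{\beta_i}\|\tilde q_i\|^2+\gamma\|\tilde p\|^2\le\rho^2 .\label{crit}
\end{gather}
Taking the infimum over all KKT points, define
\begin{equation}\label{d0}
d_0:=\inf\frac12\Big\{\sum_{i=0}^m\|y_i^0-y_i^*\|_{G_i}^2+\sum_{i=1}^m\beta_i\|C_i(y_i^0-y_i^*)\|^2+\frac1\gamma\|x^0-x^*\|^2\Big\}.
\end{equation}
For $m=1$, $\beta_1=\beta$ and $\gamma=\beta\theta$, these are exactly the criterion and the quantity $d_0$ of \cite[Theorem~4.1]{GMM}.

Set $\beta_0:=(\sum_{i=1}^m\beta_i^{-1})^{-1}$ and $b:=\sqrt\gamma\,c$. For $i=0,\dots,m$, let $\U_i:=\Y_i\times\X$ and
\begin{equation}\label{data}
\begin{gathered}
E_iy:=(G_i^{1/2}y,\sqrt{\beta_i}\,C_iy),\qquad \varphi_i(u):=\inf\{f_i(y):E_iy=u\},\qquad A_i:=\partial\varphi_i,\\
L_i:=\sqrt{\gamma/\beta_i},\qquad K_i(u',u''):=L_iu'' .
\end{gathered}
\end{equation}
Observe that $K_iE_i=\sqrt\gamma\,C_i$.

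\method{
{\bf Randomized regularized ADMM (RR-ADMM).} Input: $(y^0,x^0)$ and $\rho>0$.
\begin{itemize}
\item[(0)] Set $z_0=(u^0,x^0/\sqrt\gamma)$, where $u_i^0=E_iy_i^0$ for $i\ge1$ and
\[
u_0^0=\Big(G_0^{1/2}y_0^0,\ \sqrt{\beta_0}\big(c-\textstyle\sum_{i=1}^mC_iy_i^0\big)\Big).
\]
\item[(1)] Run Framework~3 on the data \eqref{data} with input $(z_0,\rho/\sqrt2)$. Evaluate each resolvent $(A_i+tI)^{-1}v$ as $E_iy$, where $y$ solves
\begin{equation}\label{sub2}
\min_y\Big\{f_i(y)-\inner{v}{E_iy}+\frac t2\|E_iy\|^2\Big\}.
\end{equation}
\item[(2)] Let $z=(u,\xi)$ and $r$ be the result, and let $(r_i',r_i'')\in\Y_i\times\X$ be block $i$ of $r$. Let $y_i$ be the solution of \eqref{sub2} that produced $u_i$. With $\dagger$ denoting the pseudoinverse, output $y$ and
\[
\tilde x=\sqrt\gamma\,\xi+\sqrt{\beta_0}\,r_0'',\quad
\tilde a_i=(G_i^{1/2})^\dagger r_i',\quad
\tilde q_i=\sqrt{\beta_i}\,r_i''-\sqrt{\beta_0}\,r_0'',\quad
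\tilde p=\textstyle\sum_iC_iy_i-c.
\]
\end{itemize}}

Problem \eqref{sub2} has the form \eqref{sub}. In the original variables, an inner iteration on an active block $i\ge1$ moves the multiplier to a point $x'$ along the constraint residual and the regularization, and then performs
\begin{align*}
y_i^+&\in\argmin_y\Big\{f_i(y)-\inner{x'}{C_iy}+\frac{L_i}2\big(\beta_i\|C_i(y-y_i)\|^2+\|y-y_i\|_{G_i}^2\big)+\frac\nu2\|E_iy-\hat u_i\|^2\Big\},\\
x^+&=x'-L_i\beta_iC_i(y_i^+-y_i).
\end{align*}
Note also that the $\theta_i$ are weights in \eqref{crit} and \eqref{d0}. Unlike $\theta$ in \cite{GMM}, they are not relaxation stepsizes, and they may take any positive values.

The main result of the paper is as follows.

\begin{theorem}\label{th:main}
Assume {\bf B1} and {\bf B2}. For every $m\ge1$ and all positive $\gamma,\beta_1,\dots,\beta_m$, RR-ADMM stops with probability one, and its output is a $\rho$-approximate solution. The expected number of block subproblems it solves is at most
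\[
171\Big(m+1+136\,\frac{\Lambda\sqrt{d_0}}\rho\Big),\qquad\Lambda=\sum_{i=1}^m\sqrt{\theta_i}.
\]
\end{theorem}

We compare this bound with \eqref{old} on two classes of two-block problems. In both, an iteration of a two-block method costs a sweep. Hence DR-ADMM solves $\cO(m(1+\kappa)(1+\log^+\kappa))$ block subproblems, and Halpern acceleration reduces this to $\cO(m(1+\kappa))$.

First, let $C_0=I$ and $G_0=0$. The sharing reformulation \cite{Boyd} of \eqref{prob} minimizes $\sum_{i\ge1}f_i(y_i)+g(s)$ subject to $C_iy_i-s_i=0$ for $i\ge1$, where $g(s)=f_0(c-\sum_is_i)$. Its multipliers have the form $(x^*,\dots,x^*)$. For parameters $(\beta,\theta)$ and the initial multiplier $(x^0,\dots,x^0)$, the quantity $d_0$ of \cite{GMM} is \eqref{d0} with $\beta_i=\beta$ and $\gamma=\beta\theta/m$. A $\rho$-approximate solution meets the criterion of \cite{GMM} with $s_i=C_iy_i-\tilde p/m$ and the multiplier $(\tilde x,\dots,\tilde x)$. Since $\Lambda=\sqrt{m\theta}$, the same task is completed with $\cO(m+\sqrt m\,\kappa)$ subproblems.

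Second, group $y_1,\dots,y_m$ into one block with $C=[C_1,\dots,C_m]$, where each $C_i\ne0$. Linearize its subproblem by taking $\beta=\|C\|^{-2}$ and $G=I-\beta C^*C$. The choice $\beta_i=\|C_i\|^{-2}$, $G_i=I-\beta_iC_i^*C_i$ and $\gamma=\beta\theta$ gives the same $d_0$. As $E_i^*E_i=I$, the residuals $w_i=G_i\tilde a_i+C_i^*\tilde q_i$ satisfy $\|w_i\|^2\le\|\tilde a_i\|_{G_i}^2+\|\tilde q_i\|^2/\beta_i$ for $i\ge1$. The criterion of \cite{GMM} then holds with the pair $(w,\beta Cw)$ for the grouped block. The term $m\kappa$ is thus replaced by $\kappa\sum_{i\ge1}\|C_i\|/\|C\|$, which is never larger.

\subsection{Proof of Theorem~\ref{th:main}}

We first check that the data \eqref{data} fit the setting of Section~\ref{sec:reg}.

\begin{lemma}\label{lem:red}
The following statements hold:
\begin{itemize}
\item[(a)] conditions {\bf A0} and {\bf A1} are satisfied, and $L\le2\Lambda$;
\item[(b)] problem \eqref{sub2} has a solution, and every solution $y$ satisfies $E_iy=(A_i+tI)^{-1}v$ and $E_i^*A_i(E_iy)\subset\partial f_i(y)$;
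\item[(c)] condition {\bf A2} is satisfied, and $R\le2\sqrt{d_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By {\bf B2}, the range of $E_i^*$ meets $\ri(\dom f_i^*)$. Under this condition, \cite[Theorem~16.3]{Roc} states that $\varphi_i=(f_i^*\circ E_i^*)^*$ and that the infimum defining $\varphi_i$ is attained wherever it is finite. Thus $\varphi_i$ is proper, closed and convex, and $A_i$ is maximal monotone. Clearly $\|K_i\|\le L_i$. Finally, $L=L_0+\Lambda$ and $L_0=(\sum_{i\ge1}\theta_i)^{1/2}\le\Lambda$.

(b) A point $y$ solves \eqref{sub2} if and only if $f_i(y)=\varphi_i(E_iy)$ and $E_iy$ minimizes $\varphi_i-\inner v\cdot+\frac t2\|\cdot\|^2$. The unique minimizer of the latter function is $(A_i+tI)^{-1}v$, so a solution exists by the attainment in (a). If $y$ is a solution and $w\in A_i(E_iy)$, then
\[
f_i(y')\ge\varphi_i(E_iy')\ge f_i(y)+\inner{E_i^*w}{y'-y}\qquad\forall y'\in\Y_i .
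\]

(c) Let $(y^*,x^*)$ be a KKT point, and set $u_i^*=E_iy_i^*$ and $\xi^*=x^*/\sqrt\gamma$. Since $E_i^*K_i^*\xi^*=C_i^*x^*\in\partial f_i(y_i^*)$, we have $f_i(y)\ge\varphi_i(u_i^*)+\inner{K_i^*\xi^*}{E_iy-u_i^*}$ for all $y$. Hence $K_i^*\xi^*\in A_i(u_i^*)$. Also $Ku^*=b$, so $z^*=(u^*,\xi^*)$ is a zero of $T$. By feasibility of $y^*$, the quantity $\|z_0-z^*\|^2$ equals the expression in braces in \eqref{d0} plus
\[
\beta_0\Big\|\sum_{i=1}^mC_i(y_i^0-y_i^*)\Big\|^2\le\sum_{i=1}^m\beta_i\|C_i(y_i^0-y_i^*)\|^2,
\]
where we used the Cauchy--Schwarz inequality. It is therefore at most twice that expression, and $R^2\le4d_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:red}, Theorem~\ref{th:dynamic} applies, and each resolvent evaluation is one block subproblem. This gives termination and the stated bound, because $24\cdot2\cdot2\cdot\sqrt2<136$.

At termination, $r\in T(u,\xi)$ and $u_i=E_iy_i$. Applying $E_i^*$ to block $i$ of this inclusion and using Lemma~\ref{lem:red}(b), we get
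\[
G_i^{1/2}r_i'+\sqrt{\beta_i}\,C_i^*r_i''\in\partial f_i(y_i)-\sqrt\gamma\,C_i^*\xi .
\]
Since $G_i\tilde a_i=G_i^{1/2}r_i'$, subtracting $\sqrt{\beta_0}\,C_i^*r_0''$ from both sides yields \eqref{incl}, with $\tilde q_0=0$. Moreover, $\|\tilde a_i\|_{G_i}\le\|r_i'\|$, the last component of $r$ is $\sqrt\gamma\,\tilde p$, and
\[
\sum_{i=1}^m\frac{\|\tilde q_i\|^2}{\beta_i}\le2\sum_{i=1}^m\|r_i''\|^2+2\beta_0\|r_0''\|^2\sum_{i=1}^m\frac1{\beta_i}=2\sum_{i=0}^m\|r_i''\|^2 .
\]
The left-hand side of \eqref{crit} is thus at most $2\|r\|^2\le\rho^2$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

This section shows that Theorem~\ref{th:main} is optimal and that deterministic methods cannot match it. No linear-span assumption is made.

It suffices to consider instances satisfying {\bf B1} and {\bf B2} with $\Y_i=\X$, $C_i=I$, $G_i=0$ and initial point zero. A block subproblem is then a \emph{call} which, given $(i,t,w)$, returns the minimizer of $f_i+\frac t2\|\cdot-w\|^2$. A method knows all the data except the functions $f_i$, which it accesses only through calls. Its calls and its output are arbitrary measurable functions of the earlier answers and, if it is randomized, of a random seed.

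\begin{theorem}\label{th:lower}
Fix $m\ge1$ and positive scalars $\gamma,\beta_1,\dots,\beta_m,d,\rho$. Suppose that, on every such instance with $d_0\le d$ and in every dimension, a method makes at most $Q$ calls and returns a $\rho$-approximate solution with probability at least $1/2$. Then:
\begin{itemize}
\item[(a)] $Q\ge\max\{m,\ \Lambda\sqrt d/(9\rho)\}$;
\item[(b)] if the method is deterministic and $\beta_1=\dots=\beta_m$, then $Q\ge\sqrt m\,\Lambda\sqrt d/(10\rho)$.
\end{itemize}
\end{theorem}

Part (a) also applies, up to a factor two, to the worst-case expected cost of a method that always succeeds: stop the method at twice that cost and use Markov's inequality.

The proof adapts the chain constructions that Woodworth and Srebro \cite{WS} used for function values. Each $f_i$ in a chain instance is the indicator function of a subspace $V_i$. A call then returns the projection $P_iw$ of $w$ onto $V_i$, every feasible $y$ is a KKT point with $x^*=0$, and a $\rho$-approximate solution satisfies
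\begin{equation}\label{weak}
y_i\in V_i\quad(i=0,\dots,m),\qquad\gamma\Big\|\sum_{i=0}^my_i-c\Big\|^2\le\rho^2 .
\end{equation}
The next lemma, proved in Appendix~\ref{app}, passes from a bound for linear-span methods to a bound for all methods. Related reductions for matrix--vector products appear in \cite{Chewi,Shamir}. We write $\mathbf 1_i$ for the $i$th unit vector of $\mathbb Z^m$.

\begin{lemma}\label{lem:lift}
Consider an instance given by subspaces $V_0,\dots,V_m$ of $\R^n$ and a vector $c\in\sum_iV_i$. Let $Z(k)$, $k\in\mathbb Z_+^m$, be subspaces that are nondecreasing in $k$ and satisfy
\[
c\in Z(0),\qquad P_0Z(k)\subset Z(k),\qquad P_iZ(k)\subset Z(k+\mathbf 1_i)\quad(i\ge1).
\]
Assume that $\dist(c,\sum_{i=0}^m(V_i\cap Z(k)))\ge\Delta$ whenever $k_1+\dots+k_m\le Q$, and that $\gamma\Delta^2/2>\rho^2$. Then there is a random subspace instance, with no larger $d_0$, on which every method making at most $Q$ calls achieves \eqref{weak} with probability at most $1/4$.
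\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) Take first $\X=\R$, $c=0$ and $f_0=0$. For $i\ge1$, let $f_i$ be the indicator of $\{\xi_i\}$, where the $\xi_i$ are independent and uniform on an interval around zero so short that $d_0\le d$. For each $i$, the probability that the method outputs $y_i=\xi_i$ without calling block $i$ is zero. Hence $Q\ge m$.

Next let $t=\sqrt d/(3\rho)$, $n_i=\lfloor t\sqrt{\theta_i}\rfloor$ and $S=\sum_{i=1}^mn_i$. It suffices to show that $Q>S/2$, since then $3Q\ge S+m\ge t\Lambda$. Suppose that $Q\le S/2$. Let $e_{i,l}$, with $1\le i\le m$ and $1\le l\le2n_i$, be an orthonormal basis of $\R^{2S}$, and set $e_{i,2n_i+1}=0$. Define
\begin{align*}
V_i&=\operatorname{span}\{e_{i,2l-1}-e_{i,2l}:1\le l\le n_i\}\qquad(i\ge1),\\
V_0&=\operatorname{span}\{e_{i,2l}-e_{i,2l+1}:1\le i\le m,\ 1\le l\le n_i\},
\end{align*}
and call the listed vectors \emph{links}. Let $c=\varepsilon\sum_in_ie_{i,1}$, where $\varepsilon^2=d/(\gamma t^2S)$. Giving every link of chain $i$ the coefficient $\varepsilon n_i$ produces a feasible point. Since $\beta_in_i^2\le\gamma t^2$, we get
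\[
d_0\le\varepsilon^2\sum_{i=1}^m\beta_in_i^3\le\varepsilon^2\gamma t^2S=d .
\]

The spaces $Z(k)=\operatorname{span}\{e_{i,l}:l\le2k_i+1\}$ satisfy the inclusions of Lemma~\ref{lem:lift}. The links of any one subspace have disjoint supports, so its intersection with $Z(k)$ is spanned by those of its links that lie in $Z(k)$. If $k_i<n_i$, all such links are orthogonal to $\sigma_i=\sum_{l\le2k_i+1}e_{i,l}$. The vectors $\sigma_i$ are mutually orthogonal. Therefore, when $\sum_ik_i\le Q$,
\[
\dist^2\Big(c,\sum_{i=0}^m(V_i\cap Z(k))\Big)\ge\sum_{i:\,k_i<n_i}\frac{\varepsilon^2n_i^2}{2k_i+1}\ge\frac{\varepsilon^2(S-Q)}2\ge\frac{\varepsilon^2S}4=:\Delta^2 .
\]
As $\gamma\Delta^2/2=d/(8t^2)>\rho^2$, Lemma~\ref{lem:lift} contradicts the assumed success probability.

(b) For $m=1$ the claim follows from (a), so let $m\ge2$, $\beta_i=\beta$ and $\theta=\gamma/\beta$. Divide the calls into $n=\lceil Q/\lfloor m/2\rfloor\rceil$ consecutive windows of at most $\lfloor m/2\rfloor$ calls each. Let $I_k$ be the set of blocks in $\{1,\dots,m\}$ that are not called in window $k$, and let $I_{n+1}=\{1,\dots,m\}$. Then $|I_k|\ge m/2$. In dimension $2n+Q+m+3$, we construct orthonormal vectors $e_1,\dots,e_{2n+2}$ and, with $e_{2n+3}=0$, the instance
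\begin{gather*}
V_i=\operatorname{span}\{e_{2k-1}-e_{2k}:i\in I_k\}\quad(i\ge1),\qquad
V_0=\operatorname{span}\{e_{2k}-e_{2k+1}:1\le k\le n+1\},\\
c=\varepsilon e_1,\qquad\varepsilon^2=\frac{md}{2\beta(n+1)} .
\end{gather*}

Fix $e_1$. During window $k$, answer the calls using only the links of index less than $k$, which are already determined. After the window, choose $e_{2k}$ and $e_{2k+1}$ orthogonal to all points $w$ submitted so far. After the method stops, choose $e_{2n+2}$ orthogonal to all submitted points and to the outputs $y_0,\dots,y_m$.

These answers agree with the final instance. Indeed, a block $i\ge1$ called in window $k$ does not contain the link $e_{2k-1}-e_{2k}$. Every other link of index at least $k$ is orthogonal to the points submitted in that window.

Give each link of $V_0$ the coefficient $\varepsilon$, and give $e_{2k-1}-e_{2k}$ the coefficient $\varepsilon/|I_k|$ in each block of $I_k$. This point is feasible, so $d_0\le\beta\varepsilon^2\sum_k|I_k|^{-1}\le d$, and the output must satisfy \eqref{weak}. Each $y_i$ is orthogonal to $e_{2n+2}$, so it has no component along a link of index $n+1$. It is therefore orthogonal to $e_1+\dots+e_{2n+1}$, which implies
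\[
\rho^2\ge\frac{\gamma\varepsilon^2}{2n+1}\ge\frac{\theta md}{4(n+1)^2}.
\]
Finally, $\lfloor m/2\rfloor\ge m/3$ and $Q\ge m$ give $n+1\le3Q/m+2\le5Q/m$. Hence $Q\ge m\sqrt{\theta md}/(10\rho)$, which is the claim because $\Lambda=m\sqrt\theta$.
\end{proof}

We close by noting that Halpern acceleration attains the order in (b). Write $T=A+B$ with $B(u,x)=(-K^*x,Ku-b)$. For equal weights, $\|K\|\le\lambda:=\sqrt{2m\theta}$. Let $J_A=(I+A/\lambda)^{-1}$, $J_B=(I+B/\lambda)^{-1}$ and $F=(2J_A-I)(2J_B-I)$. The map $F$ is nonexpansive and has a fixed point $\zeta^*$ within distance $2R$ of $\zeta_0=z_0+Bz_0/\lambda$. By \cite{Lieder}, the iterates $\zeta_k=(\zeta_0+kF\zeta_{k-1})/(k+1)$ satisfy $\|\zeta_k-F\zeta_k\|\le2\|\zeta_0-\zeta^*\|/(k+1)$. For $z'=J_B\zeta_k$ and $z''=J_A(2z'-\zeta_k)$, we have $\zeta_k-F\zeta_k=2(z'-z'')$. The vector $\lambda(z'-z'')+Bz''-Bz'$ belongs to $T(z'')$ and thus has norm at most $4\lambda R/(k+1)$. Each iteration costs a sweep, so step 2 of RR-ADMM yields a $\rho$-approximate solution after $\cO(m+\sqrt m\,\Lambda\kappa)$ subproblems.

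\appendix
\section{Proof of Lemma~\ref{lem:lift}}\label{app}

Let $\X=\R^{n\times N}$ with the Frobenius inner product, where $N$ is chosen below, and fix a unit vector $\omega\in\R^N$. For subspaces $S\subset\R^N$ and $Z\subset\R^n$, define
\[
W(S,Z):=\{Y+z\omega^\top:\ \text{all rows of $Y$ lie in $S$},\ z\in Z\}.
\]
Let $V_i'$ be the space of matrices whose columns lie in $V_i$. The projection onto $V_i'$ is $Y\mapsto P_iY$. Let $U$ be uniformly (Haar) distributed among the orthogonal maps of $\X$ that are the identity on $W_0:=W(\{0\},Z(0))$. The random instance has the subspaces $UV_i'$ and the right-hand side $c\omega^\top$. If $y$ is feasible for the original instance, then the blocks $U(y_i\omega^\top)$ are feasible for the new one and have the same norms. Hence $d_0$ does not increase.

Fix the seed of the method. List the submitted points, followed by the $m+1$ output blocks, as $w_1,w_2,\dots$. There are at most $Q':=Q+m+1$ of them. Let $k^s\in\mathbb Z_+^m$ count the calls to the blocks $1,\dots,m$ among the first $s$ items. Starting from $S_0=\{0\}$, let $g_s$ be the component of $U^{-1}w_s$ orthogonal to $W_{s-1}$, and set
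\[
S_s:=S_{s-1}+(\text{row space of }g_s),\qquad W_s:=W(S_s,Z(k^s)).
\]
Then $U^{-1}w_s\in W(S_s,Z(k^{s-1}))$. If item $s$ is a call to block $i$, the assumptions on $Z(\cdot)$ give $P_iU^{-1}w_s\in W_s$. Thus, if at step $s$ we reveal $U^{-1}w_s$ and then the restriction of $U$ to $W_s$, the revealed information determines the answer $UP_iU^{-1}w_s$, and hence the next item.

We use a standard consequence of the invariance of Haar measure. Suppose that $U$ is uniform among the orthogonal maps with a prescribed restriction to a subspace $W$, and fix a vector $w$. Then the component of $U^{-1}w$ orthogonal to $W$ is uniform on a sphere of $W^\perp$ centered at zero. Conditionally on $U^{-1}w$, or on $Uw$, the map $U$ is again uniform among those consistent with what has been revealed. By induction, given the information from the first $s-1$ steps, either $g_s=0$ or the row space of $g_s$ is distributed as that of a standard Gaussian element $\Gamma$ of $W_{s-1}^\perp$.

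Let $\omega_s$ be the projection of $\omega$ onto $S_s^\perp$. The rows of $\Gamma$ are orthogonal to $S_{s-1}$. So the decrement $\|\omega_{s-1}\|^2-\|\omega_s\|^2$ is either zero or distributed as the squared norm of the projection of $\omega$ onto the row space of $\Gamma$. The latter is at most
\[
\|\Gamma\omega\|^2/\lambda_{\min}(\Gamma\Gamma^\top).
\]
The numerator has conditional expectation at most $n$. The space $W_{s-1}^\perp$ contains every matrix whose rows are orthogonal to $S_{s-1}$ and to $\omega$, and $\dim S_{s-1}\le nQ'$. Therefore $\Gamma\Gamma^\top\succeq HH^\top$ for a standard Gaussian matrix $H$ of size $n\times(N-1-nQ')$. By the law of large numbers, $\lambda_{\min}(HH^\top)\to\infty$ in probability as $N\to\infty$. We may thus choose $N$, depending only on $n$ and $Q'$, so that each decrement exceeds $1/(2Q')$ with conditional probability at most $1/(4Q')$. The final projection $\bar\omega$ then satisfies $\|\bar\omega\|^2\ge1/2$ with probability at least $3/4$.

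Suppose that this event occurs and that the outputs satisfy $Y_i:=U^{-1}y_i\in V_i'$ for all $i$. Let $S$ and $k$ be the final values of $S_s$ and $k^s$. Since $Y_i\in W(S,Z(k))$ and $\bar\omega\perp S$, we have $Y_i\bar\omega\in V_i\cap Z(k)$. Also $(c\omega^\top)\bar\omega=\|\bar\omega\|^2c$, and $U$ fixes $c\omega^\top$. Consequently,
\[
\|\bar\omega\|\,\Big\|\sum_iy_i-c\omega^\top\Big\|\ge\Big\|\sum_iY_i\bar\omega-\|\bar\omega\|^2c\Big\|\ge\|\bar\omega\|^2\Delta .
\]
Hence $\gamma\|\sum_iy_i-c\omega^\top\|^2\ge\gamma\Delta^2/2>\rho^2$, and \eqref{weak} fails. Averaging over the seed completes the proof. \qed

\end{document}
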